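# The By-Products of Optimally Acquired Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Models of flexible information acquisition typically predict that a decision-maker learns nothing beyond what her action reveals. We ask whether this prediction can come from optimal sequential experimentation, with conditionally independent signals, belief-independent prices, and no discounting. For every finite state space with at least three states, and every technology that can distinguish them, we prove a dichotomy. Either all binary decisions are made as if the best action could be learned for a flat fee, or, on an open set of binary decision problems, the amount optimally spent reveals information about the state that the action does not. In both cases, the indirect cost of information is not strictly Blackwell monotone. Neither result assumes smoothness or separability. For incremental learning with a smooth, positive definite kernel, we show that moving beliefs in a straight line is optimal for all binary targets exactly when the kernel is integrable. With belief-independent prices and at least three states, it is suboptimal at every prior for almost every binary target.

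## 1 Introduction

A decision-maker (DM) should not pay for information that she will not use. This principle organizes the theory of flexible information acquisition. If more informative experiments are strictly more expensive, an optimal experiment induces one posterior per action, so the action reveals everything the DM has learned (Matějka and McKay, 2015). The principle lets an analyst read beliefs from choice data. It also drives the general predictions for games in Denti and Ravid (2023).

This paper asks whether the principle survives once we model how information is produced. We use the framework of Bloedel and Zhong (2025; henceforth BZ). The DM buys experiments one after another, and the *indirect cost* of a target experiment is the least expected expenditure that produces it. We study physical or pecuniary costs, for which the price of an experiment does not depend on the buyer's beliefs. Prices are otherwise arbitrary. In particular, every experiment may be on sale at a price that strictly increases with its informativeness, so that nothing forces the DM to learn more than she wants.

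With two states, the principle can survive. The Wald cost of Morris and Strack (2019) arises from belief-independent prices and is strictly monotone. We show that three states change the answer.

**Unavoidable By-Products.** Our starting point is that the DM knows how much she has spent. Suppose that she chooses between two actions and that her action reveals all she has learned. Her expenditure is then independent of the state, conditional on the action. Across states, her mean expenditure must therefore be an affine function of her choice probability. When this restriction fails, she has acquired a *by-product*: information about the state that her action does not use.

Our main result determines all technologies that satisfy the restriction (Theorem 1). Suppose there are at least three states and that the technology can distinguish each pair of them. Then exactly one of two things happens. In the first, degenerate case, the DM treats every binary decision as a choice between learning nothing and learning the best action for a flat fee. In the second case, there is an open set of binary decision problems in which every nearly optimal strategy generates a by-product. In particular, any technology that produces noisy choice on a positive-measure set of binary problems is of the second kind.

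**A Trilemma Without Tractability.** BZ show that, with three or more states, a smooth, strongly positive, uniformly posterior separable cost cannot be the indirect cost of belief-independent prices. They interpret this as a tradeoff among realism, tractability, and scalability. One might hope to keep realism and scalability by giving up the convenient functional form.

We show that more must be given up. Under the assumptions of Theorem 1, *no* indirect cost is strictly Blackwell monotone (Theorem 2). At some prior, there is an experiment that can be strictly improved for free. Realism and scalability are thus incompatible with the qualitative assumption that more information costs more.

**Incremental Learning.** Theorem 1 does not say where by-products arise. We locate them when the DM learns through diffusion signals whose cost is given by a smooth, positive definite kernel (Theorem 3). Moving beliefs along a straight line is optimal for every binary target if and only if the kernel is integrable. With belief-independent prices and at least three states, it is strictly suboptimal at every prior for almost every binary target. This gives an economic meaning to non-integrable kernels, whose treatment BZ leave open.

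**Roadmap.** Section 2 presents the model. Section 3 states the dichotomy and its consequences. Section 4 studies incremental learning, and Section 5 discusses limitations. Proofs are in Appendix A.

### 1.1 Related Literature

The closest results are the impossibility theorems of BZ (Theorem 6) and Denti, Marinacci, and Rustichini (2022). They show that large classes of uniformly posterior separable costs (Caplin, Dean, and Leahy, 2022) cannot arise from belief-independent prices. BZ's argument rests on a local integrability condition and also applies to costs with small domains. Our Theorem 2 needs all positive experiments to be producible, but it replaces the separability and smoothness assumptions by strict monotonicity alone.

Morris and Strack (2019), Hébert and Woodford (2023), and BZ derive uniformly posterior separable costs from gradual learning. Section 4 builds on these results and imports four facts from BZ.

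For particular technologies, it is well understood that sampling generates unused information. In Fudenberg, Strack, and Strzalecki (2018), decision times reflect how hard the choice turned out to be. Alós-Ferrer, Fehr, and Netzer (2021) use this kind of relationship to recover preferences. Li and Liu (2026) compute the large-scale cost of producing experiments from one fixed source, and note that with three or more states production may generate excess evidence. In the sampling models, the DM cannot tailor her signals. We show that, outside the flat-fee case, no menu of signals and no schedule of prices removes the phenomenon.

Our proof uses two classical ideas. We summarize a strategy by its state-contingent choice probabilities and expected costs (Wald, 1945; Arrow, Blackwell, and Girshick, 1949). We also study the cost, in one state, of gathering evidence against the others (Chernoff, 1959).

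## 2 Model

### 2.1 Primitives

A Bayesian DM learns about a state $\theta$ in a finite set $\Theta$ with $n$ elements. Her prior $p$ lies in $\Delta^\circ(\Theta)$, the set of full-support beliefs. An *experiment* $\tau$ specifies a Polish signal space and a signal distribution $\tau_\theta$ for each state. An experiment with finitely many signals is *positive* if each signal has positive probability in each state. We identify a binary experiment with the vector $\sigma\in[0,1]^\Theta$ of probabilities of signal $1$, and write
$$\operatorname{osc}(\sigma):=\max_\theta\sigma_\theta-\min_\theta\sigma_\theta .$$

**Definition 1.** A *technology* assigns a price $c(\tau)\in[0,\infty]$ to every experiment, with price zero for uninformative experiments. It is *identifying* if, for all $\theta\neq\theta'$, some experiment with a finite price has $\tau_\theta\neq\tau_{\theta'}$.

A *strategy* is a finite tree. At each non-terminal node, the DM buys an experiment with a finite price. She then moves to one of finitely many successors, according to a possibly random rule based on the signal. Signals are independent conditional on the state and the experiments chosen. Each leaf carries an *output*. The *expenditure* $B$ is the sum of the prices paid.

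A strategy *produces* the finite-signal experiment $\rho$ if its output has distribution $\rho_\theta$ in each state. The *indirect cost* is
$$C(\rho,p):=\inf\Big\{\sum_\theta p_\theta\, \mathbb E_\theta[B]\ :\ \text{the strategy produces }\rho\Big\}.$$
For an identifying technology, it is finite on all positive experiments (Lemma A.1).

**Remark 1.** BZ define costs on distributions $\pi$ of posteriors. Given a direct cost $\widehat C$, let $\Psi(\widehat C)(\pi)$ be the infimal expected cost of a two-step strategy that has finitely many nontrivial continuations and yields a mean-preserving spread of $\pi$. Their indirect cost is $\Phi(\widehat C):=\lim_m\Psi^m(\widehat C)$.

The direct cost is *Prior Invariant* if it gives each experiment the same price at all priors with the same support. In that case, $\Phi(\widehat C)$ is called *Sequentially Prior Invariant* (SPI). A cost has *rich domain* if it is finite exactly on trivial distributions and on those supported in $\Delta^\circ(\Theta)$. On finite-signal experiments, every SPI cost with rich domain is the indirect cost of an identifying technology (Appendix A.3).

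### 2.2 Decision Problems and By-Products

A *binary decision problem* is a pair $(p,u)\in\Delta^\circ(\Theta)\times\mathbb R^\Theta$. The output of the strategy is an action $A\in\{0,1\}$. Action $1$ pays $u_\theta$ and action $0$ pays zero. The *outcome* of a strategy is the pair $(\sigma,v)$ given by
$$\sigma_\theta:=\mathbb P_\theta(A=1),\qquad v_\theta:=\mathbb E_\theta[B].$$
Its payoff is $\sum_\theta p_\theta(u_\theta\sigma_\theta-v_\theta)$.

The optimum may only be approached, as when sampling becomes continuous. We therefore let $\mathcal O$ be the closure, in the compact space $[0,1]^\Theta\times[0,\infty]^\Theta$, of the pairs $(\sigma,v')$ with $v'\geq v$ for some strategy's outcome $(\sigma,v)$. We call all elements of $\mathcal O$ outcomes. Every problem has an optimal outcome in $\mathcal O$, and its expenditure vector is finite.

**Definition 2.** An outcome is *pure* if there are real numbers $b_0,b_1$ such that $v_\theta=b_0+b_1\sigma_\theta$ for all $\theta$.

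Suppose that the DM's history is independent of the state, conditional on her action. Since $B$ is a function of the history,
$$v_\theta=\sigma_\theta\,\mathbb E[B\mid A=1]+(1-\sigma_\theta)\,\mathbb E[B\mid A=0].$$
Thus purity is necessary for the absence of by-products. It is also observable. If the DM pays a constant price per unit of time, it says that mean response time is affine in choice probability.

### 2.3 Illustrative Examples

**Example 1 (Yes-or-No Questions).** Suppose that the DM can ask any yes-or-no question about the state for a price $a$. In a binary problem, it is optimal either to ask nothing or to ask which action is best. Her expenditure is then the same in all states, so the outcome is pure.

Now let $\Theta=\{1,2,3\}$. Let the question "Is $\theta=1$?" cost $1$, and let the other two questions cost $2$. Suppose that action $1$ is best only in state $3$, and that the stakes are high enough to rule out mistakes. Asking directly costs $2$. Asking the cheap question first, and continuing if necessary, costs $3-2p_1$. When $p_1>1/2$, the optimal outcome is therefore $\sigma=(0,0,1)$ and $v=(1,3,3)$. It is not pure: the DM learns to distinguish states $1$ and $2$, although she treats them alike.

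**Example 2 (Mutual Information).** Suppose that $C$ were mutual information (Sims, 2003). Let $(\sigma,v)$ be a cheapest outcome for producing a positive $\sigma$ at prior $p$. Then $p'\cdot v\geq C(\sigma,p')$ for all $p'$, with equality at $p$. Differentiating shows that $v_\theta$ is the Kullback–Leibler divergence between coins with biases $\sigma_\theta$ and $p\cdot\sigma$. This is strictly convex in $\sigma_\theta$. So if $\sigma$ takes three distinct values, the expenditure reveals extra information for free, even though mutual information charges for it.

## 3 The By-Products of Sequential Learning

### 3.1 A Dichotomy

The first technology in Example 1 belongs to the following class.

**Definition 3.** A technology is *flat-fee* if there is $a\in[0,\infty)$ such that $C(\sigma,p)=a\operatorname{osc}(\sigma)$ for every positive binary experiment $\sigma$ and every $p\in\Delta^\circ(\Theta)$.

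Equivalently, on binary experiments the indirect cost is a multiple of BZ's Minimal Likelihood Ratio cost. The value of a binary problem is then
$$\max\big\{0,\ \mathbb E_p[u],\ \mathbb E_p[u^+]-a\big\},$$
as if the DM could learn nothing or buy the right answer for $a$.

**Theorem 1.** *Let $n\geq3$. For every identifying technology, exactly one of the following holds:*

*(i) The technology is flat-fee.*

*(ii) There is a nonempty open set of binary decision problems in which no optimal outcome is pure.*

*For each problem in the set in (ii), there is $\eta>0$ such that every strategy whose payoff is within $\eta$ of the optimum has conditional mutual information $I(\theta;B\mid A)\geq\eta$.*

*Proof.* See Appendix A.2. ∎

The theorem allows the technology to contain one experiment or all of them. Signals may be conclusive, and prices may be discontinuous or exhibit any returns to scale. The restriction to $n\geq3$ is necessary, because with two states every optimal outcome is pure.

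Case (i) is easy to rule out. For instance, if prices are bounded below by a positive multiple of a Kullback–Leibler divergence, the chain rule makes $C$ unbounded on binary experiments. This covers repeated sampling from a fixed Gaussian or positive experiment, as well as the nonzero log-likelihood ratio costs of Pomatto, Strack, and Tamuz (2023). Case (i) can also be ruled out from behavior.

**Corollary 1.** *Under the assumptions of Theorem 1, suppose that on a set of binary problems of positive Lebesgue measure, some optimal outcome has $\sigma\notin\{0,1\}^\Theta$. Then case (ii) holds.*

*Proof.* Under a flat fee, the best payoff from $\sigma$ is the average, over $t\in[0,1]$, of the best payoffs from the indicator vectors of $\{\theta:\sigma_\theta>t\}$. A non-deterministic optimum thus requires a tie between two distinct indicator vectors. Such ties occur only on a null set. ∎

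To see the idea behind Theorem 1, consider a DM who is nearly sure of state $2$ and nearly indifferent in that state. Mistakes are very costly in states $1$ and $3$, which call for opposite actions. She can act safely after ruling out *either* state $1$ or state $3$. She can begin with one task and switch to the other if the evidence turns against her.

Purity says that her expenditure in state $2$ is an average of her expenditures in states $1$ and $3$. But in each of those states only one task will do. Purity therefore makes the option to switch worthless. The proof shows that this is possible only if conclusive evidence is available, weak evidence has no price advantage, and all yes-or-no questions have the same indirect cost.

### 3.2 The Failure of Strict Monotonicity

In case (ii), expenditure provides extra information for free. In case (i), the cost depends only on the two extreme choice probabilities. Either way, strict monotonicity fails.

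**Theorem 2.** *Let $n\geq3$. For every identifying technology, there are a prior $p\in\Delta^\circ(\Theta)$, a positive binary experiment $\sigma$, and a positive four-signal experiment $\rho$ such that $\rho$ is strictly Blackwell more informative than $\sigma$ and*
$$C(\rho,p)=C(\sigma,p).$$

**Corollary 2.** *If $n\geq3$, no SPI cost with rich domain is strictly increasing, on its domain, in the mean-preserving spread order.*

*Proofs.* See Appendix A.3. ∎

A uniformly posterior separable cost with a strictly convex potential is strictly monotone. Corollary 2 therefore implies the conclusion $|\Theta|=2$ in BZ's Theorem 6, without any differentiability. It also rules out every other strictly monotone cost with rich domain.

## 4 The By-Products of Incremental Learning

We now allow prices to depend on beliefs, but restrict the DM to small steps. Let $W\subseteq\Delta^\circ(\Theta)$ be open and convex. Throughout this section, $\widehat C$ is a direct cost that is finite only on distributions that are trivial or supported in $W$. We assume that it has two properties defined by BZ:

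- It is *Strongly Positive*: it is at least a positive multiple of the variance of the posterior.
- It is *Locally Quadratic* on $W$ with *kernel* $k$: to second order, a small random belief change $\Delta q$ near $q$ costs $\frac12\mathbb E\,k(q)[\Delta q,\Delta q]$.

Here $k(q)$ is a positive definite symmetric bilinear form on the tangent space of the simplex. We assume that $k$ is continuously differentiable. It is *integrable* if it is the Hessian of a function on $W$.

Let $C_{\rm IE}:=\Phi_{\rm IE}(\widehat C)$ be BZ's cost of incremental learning, the limit of the indirect cost as the permitted belief steps shrink. For a function $H$ and a distribution $\pi$ with mean $p$, write $C^H(\pi):=\mathbb E_\pi[H]-H(p)$. We use the following results of BZ.

- **(F1)** $C_{\rm IE}$ is monotone under mean-preserving spreads. It is also *subadditive*: the cost of the result of a two-step strategy, with finitely many nontrivial continuations, is at most the expected sum of the costs of its steps (their Theorem 1 and the definition of $\Phi_{\rm IE}$).
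- **(F2)** If $H$ is $C^2$ and $\operatorname{Hess}H\geq k$ on an open convex $W'\subseteq W$, then $C_{\rm IE}\leq C^H$ on distributions supported in $W'$ (the first lemma in the proof of their Proposition 2).
- **(F3)** If $\operatorname{Hess}H=k$ on $W$, then $C_{\rm IE}=C^H$ on distributions supported in $W$ (their Proposition 2).
- **(F4)** If $W=\Delta^\circ(\Theta)$ and $\widehat C$ is Prior Invariant, then $k(q)[d,e]=\sum_{\theta,\theta'}\kappa_{\theta\theta'}d_\theta e_{\theta'}/(q_\theta q_{\theta'})$. The matrix $\kappa$ is constant and symmetric, satisfies $\kappa\mathbf 1=0$, and is positive definite on the tangent space (their Proposition 3 and its proof).

Consider a binary target $\pi$ whose posterior is $p+Xd$, where $d$ is a direction and $X$ is a two-valued random variable with mean zero. Choose $h$ with $h''(s)=k(p+sd)[d,d]$, and define the *straight-line cost*
$$\Lambda(\pi):=\mathbb E[h(X)]-h(0).$$
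A belief martingale with terminal distribution exactly $\pi$ never leaves the segment between the two posteriors. By Itô's formula, $\Lambda(\pi)$ is thus the cost of producing $\pi$ by diffusion with no by-product, as in Morris and Strack (2019).

Finally, define
$$\Gamma(q;d,e):=\partial_e k(q)[d,d]-\partial_d k(q)[d,e].$$
Its vanishing is the classical Codazzi condition for a metric to be a Hessian (Shima, 2007).

**Theorem 3.** *Under the assumptions of this section:*

*(i) Every binary target $\pi$ supported in $W$, with direction $d$, satisfies $C_{\rm IE}(\pi)\leq\Lambda(\pi)$. The inequality is strict if $\Gamma(q;d,e)\neq0$ for some tangent vector $e$ and some $q$ strictly between the two posteriors.*

*(ii) Equality holds for all binary targets if and only if $k$ is integrable.*

*(iii) If $n\geq3$, $W=\Delta^\circ(\Theta)$, and $\widehat C$ is Prior Invariant, then at every prior the inequality is strict for the target induced by Lebesgue-almost every $\sigma\in(0,1)^\Theta$.*

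*Proof.* See Appendix A.4. ∎

The improvement in part (i) is explicit. The DM first takes a short step along the line. She then tilts her second step slightly, in a direction that depends on the first signal. Paths on which the evidence reverses end on one side of the line, and paths on which it is confirmed end on the other. The displacements cancel conditional on the output, so they are a by-product. They lower the cost because the slow, reversing paths now pass through beliefs at which learning is cheaper.

## 5 Discussion

**Beyond Existence.** Theorems 1 and 2 assert that by-products arise for some priors and payoffs. Their proofs use lopsided priors and high stakes, and do not bound the size of the affected set. Theorem 3 applies at every prior, but only to incremental learning.

**Beyond Independent Signals.** The proofs repeatedly continue one strategy with another. This requires signals to be conditionally independent and prices to be independent of the history. Our results do not cover correlated sources, fatigue, or discounting.

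**Beyond Strict Monotonicity.** We do not characterize the full class of SPI costs. We do show that, with three or more states, its rich-domain members cannot be strictly monotone. Outside the flat-fee case, the posteriors revealed by choice data will therefore understate what the DM knows in some binary problems, and her expenditure will carry part of the difference.

## A Appendix

**Notation.** Products and ratios of vectors are coordinatewise, and $0\cdot\infty=0$. For a node $h$ of a strategy, $P_\theta(h)$ is the probability of reaching $h$ in state $\theta$, and $\tau^h$ is the experiment bought there. In Appendices A.1 and A.2, the technology is identifying.

### A.1 Preliminaries

**Lemma A.1.**

*(i) $C(\cdot,p)$ is finite, convex, and continuous on the positive experiments with any given finite signal set. For $\sigma\in(0,1)^\Theta$, we have $C(\sigma,p)=\min\{p\cdot v:(\sigma,v)\in\mathcal O\}$.*

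*(ii) $\mathcal O$ contains $(t\mathbf 1,0)$ for all $t\in[0,1]$. If it contains $(\sigma,v)$, $(\sigma',v')$, and $(\sigma'',v'')$, then it contains*
$$\big(\sigma\sigma'+(\mathbf 1-\sigma)\sigma'',\ \ v+\sigma v'+(\mathbf 1-\sigma)v''\big).$$
*In particular, $\mathcal O$ is convex and contains the* reverse *$(\mathbf 1-\sigma,v)$ of each outcome.*

*(iii) There is $\gamma<\infty$ such that, for all $S\subset\Theta$ and $r,s\in\{1,2,\dots,\infty\}$, some outcome $\operatorname{Test}(S,r,s)$ satisfies*
$$\sigma_\theta\geq1-2^{-s},\ v_\theta\leq\gamma r\quad(\theta\in S),\qquad \sigma_\theta\leq2^{-r},\ v_\theta\leq\gamma s\quad(\theta\notin S).$$

*(iv) The technology is flat-fee with fee $a$ if and only if $\mathcal O=\{(\sigma,v):v\geq a\operatorname{osc}(\sigma)\mathbf 1\}$.*

*Proof.* (i) By the law of large numbers, some strategy guesses the state with a confusion matrix $Q$ arbitrarily close to the identity. If $\rho$ is positive, $Q^{-1}\rho$ is then a stochastic matrix, so garbling the guess produces $\rho$. Randomization gives convexity, and a finite convex function on a relatively open convex set is continuous. Continuity gives $C(\sigma,p)\leq p\cdot v$ on $\mathcal O$. Compactness gives an outcome with equality.

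(ii) For strategies, run the first, and continue with the second after output $1$ and with the third after output $0$. For general outcomes, pass to the limit in the first strategy and then in the other two.

(iii) By (i), some strategy outputs $1$ with probability $2/3$ on $S$ and $1/3$ off $S$. Repeat it until the number of ones minus the number of zeros reaches $r$ or $-s$, and output $1$ in the former case. On $S$, this walk hits $-s$ with probability at most $2^{-s}$ and takes at most $3r$ steps on average. The bounds off $S$ are symmetric. Truncation and closure give the claim, including for infinite $r$ or $s$.

(iv) The "if" direction follows from (i). Conversely, fix a positive $\sigma$. Since $\min p\cdot v=a\operatorname{osc}(\sigma)$ for every $p$, the outcomes with this $\sigma$ are exactly those with $v\geq a\operatorname{osc}(\sigma)\mathbf 1$. Outcomes with positive $\sigma$ are dense in $\mathcal O$, by mixing with a fair coin. ∎

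The next lemma interrupts a strategy when the evidence first favors a state $i$ too strongly. Until that moment, expenditure in state $i$ is controlled by expenditure in the other states, because the same price is paid at a node whatever the state.

**Lemma A.2 (Splitting).** *Fix $(\sigma,v)\in\mathcal O$, a state $i$, a probability vector $\xi$, and $R>0$. There are $b\in[0,\infty]^\Theta$ and a finite Borel measure $\mu$ on* nodes *$(x,\sigma',v')\in\Delta(\Theta)\times\mathcal O$ such that:*

*(a) $\int x\,d\mu=\mathbf 1$, $\int x\sigma'\,d\mu=\sigma$, and $b+\int xv'\,d\mu\leq v$.*

*(b) $b_i\leq R\,\xi\cdot b$, and almost every node has $x_i\geq R\,\xi\cdot x$ or $\sigma'\in\{\mathbf 0,\mathbf 1\}$.*

*(c) For any Borel assignment of finitely many outcomes $(\sigma'',v'')$ to nodes,*
$$\Big(\int x\sigma''\,d\mu,\ \ b+\int xv''\,d\mu\Big)\in\mathcal O .$$

*Proof.* Take strategies whose outcomes converge to $(\sigma,\tilde v)$ with $\tilde v\leq v$. Cut each path of the $m$th strategy at the first node $h$ that is a leaf or has $P_i(h)>R\,\xi\cdot P(h)$. Let $b^m$ be the sum of $c(\tau^h)P(h)$ over the nodes strictly before the cut. Then $b^m_i\leq R\,\xi\cdot b^m$.

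For each cut node $h$ with $|P(h)|:=\sum_\theta P_\theta(h)>0$, let $\mu^m$ put mass $|P(h)|$ on $x=P(h)/|P(h)|$, paired with the outcome of the subtree at $h$. Each $\mu^m$ has mass $n$. Along a subsequence, $b^m\to b$ and $\mu^m\to\mu$ weakly.

Property (a) follows because $x_\theta v'_\theta$ is nonnegative and lower semicontinuous. Property (b) follows because its condition on nodes is closed.

For (c), first continue at the cut with one of finitely many fixed strategies, chosen with probabilities that are continuous in the node. Weak convergence gives the claim for such assignments. Next approximate the given Borel partition by continuous probabilities in $L^1(\mu)$. Finally, let the continuations converge to the given outcomes. ∎

By (a), if $\sigma_\theta\in\{0,1\}$, then $\sigma'_\theta=\sigma_\theta$ at almost every node with $x_\theta>0$. We use this repeatedly.

**Lemma A.3.**

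*(i) If a limit of pure outcomes is optimal in some problem, then it is pure.*

*(ii) Suppose that strategies with expenditures $B^m$ have outcomes converging to $(\sigma,v)$, with $v$ finite. Suppose that, for every positive integer $N$, the distance from $(\mathbb E_\theta\min\{B^m,N\})_\theta$ to $\operatorname{span}\{\mathbf 1,\sigma\}$ tends to zero. Then $\mathcal O$ contains a pure outcome $(\sigma,v^*)$ with $v^*\leq v$.*

*Proof.* (i) If the limiting $\sigma$ is not constant, the coefficients $b_0,b_1$ converge. If it is constant, optimality forces $v=0$.

(ii) Along a diagonal subsequence, the truncated means converge for each $N$ to some $v^N\in\operatorname{span}\{\mathbf 1,\sigma\}$. These vectors increase to a vector $v^*\leq v$ in the same span. Modify the $m$th strategy to stop just before any purchase that would take its expenditure above $N$. It then spends at most $\min\{B^m,N\}$. By Markov's inequality, its choice probability in state $\theta$ changes by at most $\mathbb E_\theta[B^m]/N$. Letting $m\to\infty$ and then $N\to\infty$ gives $(\sigma,v^*)\in\mathcal O$. ∎

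### A.2 Proof of Theorem 1

Let $n\geq3$. In Lemmas A.4–A.8 we assume:

**(P)** Every binary decision problem has a pure optimal outcome.

We use (P) only through the following consequence. For all $\zeta\in\mathbb R^\Theta_+$ and $\omega\in\mathbb R^\Theta$,
$$\min_{\mathcal O}\ (\zeta\cdot v+\omega\cdot\sigma)\ =\ \inf_{\text{pure outcomes}}(\zeta\cdot v+\omega\cdot\sigma).\tag{1}$$
To see this, note that replacing $\zeta$ by $\zeta+\epsilon\mathbf 1$ gives a rescaled decision problem. Compare its pure optimum with any outcome that has finite $v$, and let $\epsilon\to0$. Such outcomes are dense in $\mathcal O$, and the objective is continuous. In particular, an affine inequality $\zeta\cdot v+\omega\cdot\sigma\geq r$ that holds for pure outcomes holds on all of $\mathcal O$.

**Step 1: The cost of evidence against a set of states.** For nonempty $T\subsetneq\Theta$, $i\notin T$, and $y>0$, define
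$$\ell_T(y):=\min\Big\{v_i+y\sum_{j\in T}\sigma_j\ :\ (\sigma,v)\in\mathcal O,\ \sigma_i=1\Big\}.\tag{2}$$

**Lemma A.4.** *The value in (2) does not depend on $i$. A single outcome is feasible and optimal in (2) for all $i\notin T$.*

*Proof.* Fix $i$, and let $\ell$ be its value in (2). For positive integers $s$, let
$$J_s:=v_i+y\sum_{j\in T}\sigma_j+s^2\sum_{\theta\notin T}(1-\sigma_\theta)+s^{-2}\sum_{j\in T}v_j .$$
Given $\epsilon>0$, choose $r$ with $yn2^{-r}<\epsilon$. Approximating a minimizer of (2), choose an outcome with finite $v$ and
$$v_i+y\sum_{j\in T}\sigma_j+\gamma r(1-\sigma_i)<\ell+\epsilon .$$
After its output $0$, run $\operatorname{Test}(\Theta\setminus T,r,s)$. The result has $J_s\leq\ell+2\epsilon+O(s^22^{-s})+O(1/s)$.

By (1), there are therefore pure outcomes $(\sigma^s,v^s)$ with $\limsup_s J_s\leq\ell$. Pass to a subsequence converging to $(\sigma,v)$. Then $\sigma=1$ off $T$, so $v_i+y\sum_T\sigma_j\geq\ell$. Equality must hold, and the last two terms of $J_s$ tend to zero. Multiplying these terms gives $(1-\sigma^s_\theta)v^s_j\to0$ for all $\theta\notin T$ and $j\in T$.

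If $\sigma=\mathbf 1$, replace the limit by $(\mathbf 1,0)$. Otherwise, choose $j\in T$ with $\sigma_j<1$. For $\theta\notin T$, purity gives
$$v^s_\theta-v^s_i=\frac{\sigma^s_\theta-\sigma^s_i}{\sigma^s_j-\sigma^s_i}\,(v^s_j-v^s_i)\ \longrightarrow\ 0 .$$
In either case, one outcome is feasible and achieves at most $\ell$ in (2) for every state outside $T$. Since $i$ was arbitrary, both claims follow. ∎

Each $\ell_T$ is concave and nondecreasing. Write $\ell_j:=\ell_{\{j\}}$. Then
$$\ell_j(y)\leq y,\qquad \ell_j(2y)\leq\ell_j(y)+\gamma.\tag{3}$$
The first bound uses the outcome $(\mathbf 1,0)$. For the second, follow output $1$ of the minimizer by $\operatorname{Test}(\Theta\setminus\{j\},1,\infty)$. In particular, $\ell_j(y)=O(\log y)$ as $y\to\infty$.

Let $M_T:=\lim_{y\to\infty}\ell_T(y)\in[0,\infty]$ and $M_j:=M_{\{j\}}$. This is the cost of ruling out $T$ conclusively. We record three immediate facts:

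- $M_T\geq M_j$ for $j\in T$.
- Every outcome with $\sigma_i=1$ and $\sigma=0$ on $T$ has $v_i\geq M_T$.
- If $M_T<\infty$, a limit of the minimizers is an outcome $X^T$ with $\sigma=\mathbf 1_{\Theta\setminus T}$ and $v\leq M_T$ off $T$.

**Step 2: The option to switch.**

**Lemma A.5.** *Let $1,2,3$ denote any three distinct states. For every $y>0$ and $(\sigma,v)\in\mathcal O$,*
$$v_2+\bar g\,(1-\sigma_1)\ \geq\ \ell_3(y)\,\sigma_2-y\,\sigma_3,\tag{4}$$
*where $\bar g=2\gamma$. If $M_1<\infty$, we may take $\bar g=0$.*

*Proof.* Write $\ell:=\ell_3(y)$ and fix $\epsilon>0$. By compactness and Lemma A.4, there is $\delta>0$ such that, on $\mathcal O$,
$$v_\theta+y\sigma_3\geq\ell-\epsilon\qquad\text{whenever }\theta\neq3\text{ and }\sigma_\theta\geq1-\delta.\tag{5}$$

For large $Y$, let $X$ be the common minimizer for $\ell_1(Y)$. In each state other than $1$, it outputs $1$ surely, at a common cost $w$. In state $1$, it outputs $1$ with some probability $g/Y$. Thus $w+g=\ell_1(Y)$.

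Since $\ell_1(Y/2)\leq w+g/2$, we have $g\leq2[\ell_1(Y)-\ell_1(Y/2)]$. Hence $g\leq2\gamma$, and $g\to0$ as $Y\to\infty$ if $M_1<\infty$. By (3), $w\leq Y$, and $w+\ell\leq\delta Y$ for all large $Y$.

Take any outcome and write $\alpha:=1-\sigma_1$. Run $X$ after its output $1$, and change its output $0$ to $1$. For $\theta\neq1$, the definition of $\ell_1(Y)$ gives $v_\theta+\sigma_\theta w+g+Y\alpha\geq w+g$. That is,
$$v_\theta+Y\alpha\geq w(1-\sigma_\theta)\qquad(\theta\neq1).\tag{6}$$

Define
$$J_\theta:=v_\theta+Y\alpha-w(1-\sigma_\theta)+y\sigma_3-\ell\sigma_\theta .$$
We claim that $J_2\geq-\epsilon$ for every pure outcome. If $\alpha>\delta$, this follows from $Y\alpha\geq w+\ell$. If $\alpha\leq\delta$, we have two bounds:

- For $\theta\neq1$ with $\sigma_\theta\leq\sigma_3$, we have $J_\theta\geq0$, by (6) and $\ell\leq y$.
- For $\theta\neq3$ with $\sigma_\theta\geq\sigma_1$, we have $J_\theta\geq-\epsilon$, by (5) and $w\leq Y$.

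These bounds cover $J_1$ and $J_3$. They also cover $J_2$ unless $\sigma_3<\sigma_2<\sigma_1$. In that case, purity makes $J_2$ a convex combination of $J_1$ and $J_3$. This proves the claim, and (1) extends it to all of $\mathcal O$.

Finally, take any outcome and run the reverse of $X$ after its output $0$. This leaves $\sigma_2$ and $\sigma_3$ unchanged, adds $w(1-\sigma_2)$ to $v_2$, and multiplies $\alpha$ by $g/Y$. The inequality $J_2\geq-\epsilon$ for the new outcome reads
$$v_2+g\alpha+y\sigma_3-\ell\sigma_2\geq-\epsilon .$$
Let $Y\to\infty$ and then $\epsilon\to0$. ∎

The next lemma shows that, if giving up at a finite penalty is never useful, then conclusive evidence must be available.

**Lemma A.6.** *Fix a state $j$, a probability vector $\xi$ with $\xi_j=0$, and $y,R>0$. Suppose that, for some real $m<\ell_j(Ry)$, every outcome satisfies*
$$\xi\cdot v+y\sigma_j+m(1-\xi\cdot\sigma)\geq\ell_j(y).\tag{7}$$
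*Then $\ell_j(y)\geq\min\{y,\,M_i/R\}$ for every $i$ with $\xi_i>0$.*

*Proof.* Apply Lemma A.2, with parameters $(j,\xi,R)$, to the common minimizer for $\ell_j(y)$. Let $E$ be the set of nodes with $\sigma'\neq\mathbf 1$, and put
$$e:=\int_E\xi\cdot x\,d\mu,\qquad\beta:=\int_{E^c}x_j\,d\mu .$$
Almost every node has $\sigma'_\theta=1$ whenever $\xi_\theta x_\theta>0$. So almost every node in $E$ with $\xi\cdot x>0$ has $\sigma'\notin\{\mathbf 0,\mathbf 1\}$, and hence $x_j\geq R\,\xi\cdot x$. At such a node,
$$\sum_\theta\xi_\theta x_\theta v'_\theta+yx_j\sigma'_j\ \geq\ \sum_\theta\xi_\theta x_\theta\,(v'_\theta+Ry\sigma'_j)\ \geq\ (\xi\cdot x)\,\ell_j(Ry).$$
Property (a) therefore gives
$$\ell_j(y)\geq\xi\cdot b+y\beta+e\,\ell_j(Ry).\tag{8}$$

Now use (c) to stop at every node, with output $0$ on $E$ and output $1$ elsewhere. For this outcome, (7) reads $\xi\cdot b+y\beta+me\geq\ell_j(y)$. Comparing with (8) gives $e=0$. The stopped outcome thus has $\sigma_i=1$, $\sigma_j=\beta$, and $v_j\leq R\,\xi\cdot b$.

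If $\beta=1$, then (8) gives $\ell_j(y)\geq y$. Otherwise, repeat the stopped outcome until it outputs $0$, and reverse the result. In the limit, this rules out state $i$ at cost at most $R\,\xi\cdot b/(1-\beta)$ in state $j$. Hence $\xi\cdot b\geq(1-\beta)M_i/R$, and (8) gives
$$\ell_j(y)\geq(1-\beta)M_i/R+\beta y.\qquad∎$$

**Step 3: The flat fee as a lower bound.**

**Lemma A.7.** *There is $a<\infty$ such that $M_j\geq a$ for all $j$, with equality for at least two states, and*
$$v\geq a\operatorname{osc}(\sigma)\mathbf 1\qquad\text{on }\mathcal O.\tag{9}$$

*Proof.* We first show that at most one $M_j$ is infinite. Suppose $M_3=\infty$, and let $1,2$ be any two other states. By (3), choose $y$ with $\ell_3(y)<y$. Average (4) with the inequality obtained by exchanging states $1$ and $2$. This gives (7) for $j=3$, with $\xi_1=\xi_2=\frac12$ and $m=\ell_3(y)+2\gamma$. Since $M_3=\infty$, some $R$ has $\ell_3(Ry)>m$. Lemma A.6 then gives $M_1,M_2\leq R\,\ell_3(y)<\infty$.

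Relabel the states so that $M_1\leq M_2\leq\dots\leq M_n$, and set $a:=M_2$. Since $n\geq3$, $a$ is finite. If $a=0$ we are done, so let $a>0$.

Take distinct $i,j\geq2$. Since $M_1<\infty$, Lemma A.5 gives
$$v_i\geq\ell_j(a)\sigma_i-a\sigma_j\qquad\text{on }\mathcal O .$$
This is (7) with $y=a$, $\xi_i=1$, and $m=\ell_j(a)$. Suppose that $\ell_j(a)<a$. Since $a\leq M_j$, concavity gives $\ell_j(Ra)>\ell_j(a)$ for every $R>1$. Lemma A.6 then yields $\ell_j(a)\geq\min\{a,M_i/R\}$, and letting $R\downarrow1$ is a contradiction. Hence $\ell_j(a)=a$, and
$$v_i\geq a(\sigma_i-\sigma_j)\qquad\text{on }\mathcal O.\tag{10}$$
Inequality (10) also holds for $(i,j)=(1,2)$. Indeed, running $X^{\{2\}}$ after output $0$ gives $v_1+a(1-\sigma_1)+a\sigma_2\geq\ell_2(a)=a$.

We next make (10) symmetric. Applied to single purchases, it gives $c(\tau)\geq a\|\tau_i-\tau_j\|_{\rm TV}$. For any strategy, telescoping over its non-terminal nodes $h$ gives
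$$|\sigma_i-\sigma_j|\ \leq\ 1-\sum_{\text{leaves }h'}\min\{P_i(h'),P_j(h')\}\ \leq\ \sum_h\min\{P_i(h),P_j(h)\}\,\|\tau^h_i-\tau^h_j\|_{\rm TV}.$$
Thus (10) implies
$$\min\{v_i,v_j\}\geq a\,|\sigma_i-\sigma_j|\qquad\text{on }\mathcal O.\tag{11}$$

Applying (11) for the pair $(1,2)$ to $X^{\{1\}}$ gives $M_1\geq a$. So $M_1=M_2=a$. We may therefore exchange the labels $1$ and $2$, and (11) holds for every pair of states.

For a pure outcome, each $v_\theta$ lies between the expenditures at a maximizer and a minimizer of $\sigma$. By (11), $v_\theta\geq a(\sigma_i-\sigma_j)$ for all $\theta,i,j$. By (1), these inequalities hold on all of $\mathcal O$, which is (9). ∎

**Step 4: The flat fee as an upper bound.**

**Lemma A.8.** *Let $S$ and $T$ be disjoint and nonempty, let $j\notin S\cup T$, and suppose $M_S=M_T=a$. Then $\mathcal O$ contains an outcome with $v=a\mathbf 1$, $\sigma=1$ on $S$, and $\sigma=0$ on $T^+:=T\cup\{j\}$.*

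*Proof.* Fix $i\in S$ and $t\in T$, and define the compact set
$$F:=\{(\sigma,v)\in\mathcal O:\ \sigma=1\text{ on }S,\ \ \sigma=0\text{ on }T,\ \ v_j\leq a\}.$$
By (9), $v\geq a\mathbf 1$ on $F$. The set $F$ contains $X^T$, for which $v_i=a$. It also contains the reverse of $X^S$, for which $\sigma_j=0$. We can therefore define
$$\bar v:=\min\{v_i:(\sigma,v)\in F,\ \sigma_j=0\}\in[a,\infty],\qquad \lambda:=\min\{\sigma_j:(\sigma,v)\in F,\ v_i=a\}.$$

*Claim. For each $h>0$, some minimizer of $v_i+h\sigma_j$ on $F$ either has $\sigma_j>0$ and $v_i=a$, or has $\sigma_j=0$ and is pure.*

To prove the claim, add to the objective $m$ times
$$v_j-a(\sigma_i-\sigma_t)+\sum_{\theta\in S}(1-\sigma_\theta)+\sum_{\theta\in T}\sigma_\theta .$$
By (9), this penalty is nonnegative on $\mathcal O$ and vanishes exactly on $F$. By (1), choose pure outcomes within $1/m$ of the penalized minimum. As $m\to\infty$, a subsequence converges to a minimizer $(\sigma,v)$ on $F$.

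If $\sigma_j=1$, comparison with $X^T$ gives $v_i=a$. If $\sigma_j<1$, then $\sigma_i\neq\sigma_j$ and $v_i,v_j$ are finite, so the affine coefficients converge and the limit is pure. Then $a=v_j=\sigma_jv_i+(1-\sigma_j)v_t$, which forces $v_i=a$ if $\sigma_j>0$. This proves the claim. It follows that
$$\min_F\,(v_i+h\sigma_j)=\min\{\bar v,\ a+h\lambda\}\qquad\text{for all }h>0.\tag{12}$$

If $\bar v=a$, the minimizer in the claim has $\sigma_j=0$ and is pure with $v_i=v_j=a$. Hence $v=a\mathbf 1$, and we are done. So suppose, toward a contradiction, that $\bar v>a$. Then $\lambda>0$. Let $Z\in F$ attain $\lambda$.

Choose $X\in F$ with $\sigma_j=0$, $v_i=\bar v$, and $v=a$ on $T^+$. If $\bar v=\infty$, the reverse of $X^S$ has these properties. If $\bar v<\infty$, take the minimizer in the claim for an $h$ with $a+h\lambda>\bar v$.

Fix $R>1$, and apply Lemma A.2 to $X$ with state $i$ and $\xi_j=1$. Let $U$ be the set of nodes at which $x$ is positive somewhere on $S$ and somewhere on $T^+$. Almost every node in $U$ has $\operatorname{osc}(\sigma')=1$. It therefore has $x_j\leq x_i/R$ by (b), and $v'\geq a\mathbf 1$ by (9). Property (a) gives
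$$b_\theta+a\int_Ux_\theta\,d\mu\ \leq\ b_\theta+\int_Ux_\theta v'_\theta\,d\mu\ \leq\ a\qquad(\theta\in T^+).\tag{13}$$
In particular, $b_i\leq Rb_j\leq Ra$. Put $e:=\int_Ux_i\,d\mu\leq1$. We derive two opposing bounds on $\bar v$.

*An upper bound.* Assign $Z$ to the nodes in $U$. Outside $U$, stop with output $1$ if $x$ vanishes on $T^+$, and with output $0$ otherwise. By (13), the resulting outcome lies in $F$. It has
$$v_i=b_i+ae,\qquad\sigma_j\leq\lambda e/R .$$
If $a=0$, this contradicts the definition of $\lambda$. So $a>0$. By (12),
$$\min\{\bar v,\ a+h\lambda\}\leq b_i+(a+h\lambda/R)\,e\qquad\text{for all }h>0.$$
Taking $h$ large shows that $\bar v<\infty$. Taking $h=(\bar v-a)/\lambda$ gives
$$\bar v\leq b_i+\Big(a+\frac{\bar v-a}{R}\Big)e.\tag{14}$$

*A lower bound.* Fix $s\in S$ and $s'\in T^+$, and let $U'\subseteq U$ be the set of nodes with $x_s>0$ and $x_{s'}>0$. Assign $X$ to $U'$. Elsewhere, stop with output $1$ if $x_s>0$, and with output $0$ otherwise. The result has $\sigma_s=1$ and $\sigma_{s'}=0$, so (9) gives
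$$a\leq b_\theta+a\int_{U'}x_\theta\,d\mu\qquad(\theta\in T^+).$$
Compare this with (13). Both inequalities in (13) must be equalities. Since $a>0$, we also get $\int_{U\setminus U'}x_\theta\,d\mu=0$ for all $\theta\in T^+$, and hence $\mu(U\setminus U')=0$.

As $s$ and $s'$ were arbitrary, almost every node in $U$ has $x>0$ on all of $S\cup T^+$. Its continuation thus has $\sigma'=1$ on $S$ and $\sigma'=0$ on $T^+$. Equality in (13) gives $v'_j=a$. So the continuation lies in $F$ and has $v'_i\geq\bar v$. Property (a) now yields
$$\bar v\geq b_i+\bar v\,e.\tag{15}$$

Since $\bar v>a$ and $R>1$, (14) and (15) force $e=0$. Then (14) gives $\bar v\leq b_i\leq Ra$. Letting $R\downarrow1$ contradicts $\bar v>a$. ∎

**Step 5: Wrapping up.** Assume (P), and label the states so that $M_1=M_2=a$. Lemma A.8 with $S=\{1\}$ and $T=\{2\}$ gives $M_j\leq a$ for every other $j$. So $M_j=a$ for all $j$.

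Next, $M_T=a$ for every nonempty proper $T$. This follows by induction on $|T|$, applying Lemma A.8 with $S$ a single state outside the enlarged set.

Since $n\geq3$, every partition of $\Theta$ into two nonempty cells has a cell with at least two states. Lemma A.8 and reversal then give $(\mathbf 1_S,a\mathbf 1)\in\mathcal O$ for every nonempty proper $S$. Any $\sigma$ is a convex combination of the indicators of its upper level sets, with total weight $\operatorname{osc}(\sigma)$ on nonempty proper sets. Hence $(\sigma,a\operatorname{osc}(\sigma)\mathbf 1)\in\mathcal O$. By (9) and Lemma A.1(iv), the technology is flat-fee.

Conversely, under a flat fee every optimal outcome has constant $v$, so (P) holds and (ii) fails.

The set of problems that have a pure optimal outcome is closed. Indeed, along a convergent sequence of problems, optimal outcomes have bounded expenditures and their limit points are optimal, so Lemma A.3(i) applies. Thus, if (P) fails, the complement of this set is nonempty and open, which is (ii).

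Finally, fix a problem with no pure optimal outcome, and suppose that no $\eta$ works. Then there are strategies whose outcomes converge to an optimal $(\sigma,v)$ and for which $I(\theta;B^m\mid A)\to0$. By Pinsker's inequality, for each $N$ and $\theta$,
$$\mathbb E_\theta\min\{B^m,N\}-\sum_{z\in\{0,1\}}\mathbb P_\theta(A=z)\,\mathbb E\big[\min\{B^m,N\}\mid A=z\big]\ \longrightarrow\ 0 .$$
The conditional means lie in $[0,N]$, so the hypothesis of Lemma A.3(ii) holds. It gives a pure optimal outcome, a contradiction. ∎

### A.3 Proofs of Theorem 2 and Corollary 2

*Proof of Theorem 2.* Suppose that the conclusion fails. We first show that (P) holds.

Fix $p$ and a positive $\sigma$. Take strategies that produce $\sigma$ and whose outcomes converge to $(\sigma,v)$ with $p\cdot v=C(\sigma,p)$. For a positive integer $N$, append to each output a coin with success probability
$$\tfrac14+\tfrac12\min\{B^m,N\}/N .$$
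This produces four-signal experiments $\rho^m$ at no extra cost. They lie in a compact set of positive experiments.

Any limit point $\rho$ is at least as informative as $\sigma$, and continuity gives $C(\rho,p)\leq C(\sigma,p)$. Garbling is free, so equality holds. By our supposition, $\rho$ is Blackwell equivalent to $\sigma$, and so is a garbling of it (Blackwell, 1953). The coin's success probabilities under $\rho$ therefore lie in $\operatorname{span}\{\mathbf 1,\sigma\}$.

Lemma A.3(ii) now gives a pure outcome $(\sigma,v^*)$ with $p\cdot v^*\leq C(\sigma,p)$. The value of any binary problem is approached by strategies with positive $\sigma$, and hence by pure outcomes. Compactness and Lemma A.3(i) give (P).

By Theorem 1, the technology is flat-fee. Define binary experiments that equal $\frac12$ outside states $1,2,3$, and on those states are
$$\sigma'=\big(\tfrac34,\tfrac34,\tfrac14\big),\qquad\sigma''=\big(\tfrac34,\tfrac14,\tfrac14\big),\qquad\sigma=\tfrac12(\sigma'+\sigma'').$$
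Let $\rho$ toss a fair coin, run $\sigma'$ or $\sigma''$ accordingly, and report both results. Then $\sigma$ is a garbling of $\rho$. The converse fails, because $\sigma'\notin\operatorname{span}\{\mathbf 1,\sigma\}$. Yet
$$C(\sigma,p)\leq C(\rho,p)\leq\tfrac12C(\sigma',p)+\tfrac12C(\sigma'',p)=a/2=C(\sigma,p).$$
This contradicts the supposition. ∎

*Proof of Corollary 2.* Let $\widehat C$ be Prior Invariant, and let $\Phi(\widehat C)$ have rich domain. Define $c(\tau)$ as the price of $\tau$ under $\widehat C$ at any full-support prior. Let $\pi_{\rho,p}$ be the distribution of posteriors induced by $\rho$ at $p$. We show that $C(\rho,p)=\Phi(\widehat C)(\pi_{\rho,p})$ for finite-signal $\rho$.

Since $\Psi^m(\widehat C)\geq\Phi(\widehat C)$ for all $m\geq0$, every step with finite cost keeps beliefs in $\Delta^\circ(\Theta)$. By BZ's Theorem 1, $\Phi(\widehat C)$ is monotone and subadditive. Induction on the depth of a strategy therefore gives $\Phi(\widehat C)(\pi_{\rho,p})\leq C(\rho,p)$.

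For the reverse inequality, we show by induction on $m$ that $C(\rho,p)\leq\Psi^m(\widehat C)(\pi)$ whenever $\pi$ is a mean-preserving spread of $\pi_{\rho,p}$. For $m=0$, buy an experiment that induces $\pi$ and garble it.

For the inductive step, take a two-step strategy that is feasible for $\pi$ and has finite cost under $\Psi^m(\widehat C)$. Some garbling of its terminal posterior produces $\rho$. Apply this garbling to each of the finitely many nontrivial second steps. Garble the first step so that it reports either which nontrivial continuation follows or, if none does, the final output. All steps now have finitely many signals. Apply the inductive hypothesis to each, and concatenate the resulting strategies. Taking infima completes the induction, and letting $m\to\infty$ gives the equality.

In particular, $C$ is finite on positive experiments, so $c$ is identifying. Theorem 2 now gives the result. ∎

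### A.4 Proof of Theorem 3

**Part (i): The weak inequality.** Choose affine coordinates $(s,z)$ on the simplex in which the line $p+sd$ is $\{z=0\}$. For $\epsilon>0$, let
$$H(s,z):=h(s)+\epsilon s^2+R\|z\|^2 .$$
For large $R$, the form $\operatorname{Hess}H-k$ is positive definite on the compact segment between the two posteriors. It is therefore positive definite on an open convex neighborhood of that segment. By (F2), $C_{\rm IE}(\pi)\leq\Lambda(\pi)+\epsilon\,\mathbb E[X^2]$. Let $\epsilon\to0$.

**Part (i): The strict inequality.** Fix $q$ and $e$ with $\Gamma(q;d,e)\neq0$, and parameterize the line as $q+sd$. Consider a step from $x$ to a two-valued random variable $X$ with mean $x$. Let $G(s):=\mathbb E(X-s)^+-(x-s)^+$, so that
$$\int G\,g''\,ds=\mathbb E[g(X)]-g(x)\qquad\text{for every }C^2\text{ function }g.\tag{16}$$

For an affine function $f$, tilt this step onto the line $s\mapsto q+sd+\delta f(s)e$. Its straight-line cost becomes
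$$\int G(s)\,k\big(q+sd+\delta f(s)e\big)[d+\delta f'e,\ d+\delta f'e]\,ds .$$
Choose $\psi$ with $\psi'(s)=k(q+sd)[d,e]$, and write $\Gamma(s):=\Gamma(q+sd;d,e)$. At $\delta=0$, the derivative of the integrand is
$$G\,\big(f\,\partial_ek[d,d]+2f'\psi'\big)=G\,\big((f\psi)''+f\,\Gamma\big).$$
By (16), the derivative of the cost is
$$\mathbb E[f(X)\psi(X)]-f(x)\psi(x)+\int G\,f\,\Gamma\,ds.\tag{17}$$

Let $\pi_\epsilon$ put equal probability on $q\pm2\epsilon d$. Produce it in two steps: move from $0$ to $x=\pm\epsilon$, and then from $x$ to $X=\pm2\epsilon$. Straight-line costs add along a line, so the total is $\Lambda(\pi_\epsilon)$.

Now tilt the second step using $f_x(s):=1-s/x$. Since $f_x(x)=0$, its starting point does not move. With probability $\frac34$, the signs of $x$ and $X$ agree and $f_x(X)=-1$. Otherwise $f_x(X)=3$. By symmetry, these probabilities also hold conditional on $X$, so
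$$\mathbb E[f_x(X)\mid X]=0 .$$
Thus, for every small $\delta$, pooling the four terminal posteriors by the sign of $X$ gives exactly $\pi_\epsilon$.

Average (17) over $x$. The terms involving $\psi$ vanish. Applying (16) with $g(s)=-(s-x)^3/(6x)$, and using $\mathbb E[(X-x)^3\mid x]=-6x^3$, gives $\int Gf_x\,ds=\epsilon^2$. Since $\Gamma$ is continuous and $\int G|f_x|\,ds=O(\epsilon^2)$, the derivative of the total cost at $\delta=0$ is
$$\Gamma(q;d,e)\,\epsilon^2+o(\epsilon^2).$$
For small $\epsilon$ this is nonzero, so a small $\delta$ of the opposite sign strictly lowers the cost. By (F1) and the weak inequality, $C_{\rm IE}(\pi_\epsilon)<\Lambda(\pi_\epsilon)$.

Finally, decompose the original target along its segment. Split $p$ into $q$ and the endpoint on the other side of $p$, omitting this step if $q=p$. At $q$, produce $\pi_\epsilon$, and then move to the endpoints. The expected straight-line costs of these steps sum to $\Lambda(\pi)$, and $q$ is reached with positive probability. Subadditivity gives $C_{\rm IE}(\pi)<\Lambda(\pi)$.

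**Part (ii).** If $k=\operatorname{Hess}H$, then (F3) gives $C_{\rm IE}=C^H=\Lambda$ on binary targets. Conversely, if equality always holds, part (i) gives $\Gamma\equiv0$. Polarizing in $d$ yields
$$2\,\partial_ek[d,d']=\partial_dk[d',e]+\partial_{d'}k[d,e].$$
Adding $\partial_ek[d,d']$ to both sides shows that $\partial_ek[d,d']$ is symmetric in all three directions. Two applications of the Poincaré lemma on the convex set $W$ show that $k$ is a Hessian.

**Part (iii).** Differentiating the formula in (F4) gives
$$\Gamma(q;d,e)=\sum_{\theta,\theta'}\kappa_{\theta\theta'}\,\frac{e_\theta}{q_\theta}\,\frac{d_{\theta'}}{q_{\theta'}}\Big(\frac{d_{\theta'}}{q_{\theta'}}-\frac{d_\theta}{q_\theta}\Big).$$
Suppose that $C_{\rm IE}(\pi)=\Lambda(\pi)$ for a binary target with direction $d$. By part (i), $\Gamma(\cdot\,;d,e)$ vanishes on its open segment for every $e$. Being rational along the line, it vanishes on the whole intersection of the line with $\Delta^\circ(\Theta)$.

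Let $z$ be a point at which the line leaves the simplex, and suppose that $z$ has exactly one zero coordinate, $j$. Then $d_j\neq0$. Take any tangent vector $e$ with $e_j=0$. Dividing $\Gamma$ by $(d_j/q_j)^2$ and letting $q\to z$ gives
$$\sum_{\theta\neq j}\kappa_{\theta j}\,e_\theta/z_\theta=0 .$$
Hence $\kappa_{\theta j}/z_\theta$ is constant over $\theta\neq j$. By (F4), $\kappa\mathbf 1=0$ and $\kappa_{jj}>0$, so $z_\theta=-\kappa_{\theta j}/\kappa_{jj}$ for all $\theta\neq j$.

Equality therefore requires the line through $p$ to meet one of at most $n$ fixed points, or a face on which two coordinates vanish. Since $n\geq3$, the corresponding directions lie in finitely many proper subspaces of the tangent space. The experiment $\sigma$ moves beliefs in the direction with coordinates $p_\theta(\sigma_\theta-p\cdot\sigma)$. This is a linear map from $\mathbb R^\Theta$ onto the tangent space, so the exceptional experiments form a null set. ∎
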